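# Blocks Can Be Quadratically Longer Than the Spacing: The Query Complexity of Break Detection in Big VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for locating structural breaks in a vector autoregression (VAR) work with Gram matrices of blocks of observations. Their guarantees keep the blocks shorter than the minimum spacing $\Delta$ between breaks. We ask how many such summaries are needed when the blocks may be chosen adaptively. The model is a $p$-dimensional Gaussian VAR of length $n$ and fixed order, with bounded spectra, $d$-sparse transition matrices, jumps of size at least $\kappa$, and a common noise covariance $\sigma^2I$. If $\Delta\min(\kappa^2,1)\gtrsim d^2\log(np)$, then, up to a logarithmic factor, it suffices to use one summary per break and one per block of length
$$b^\star=\Delta+p+(\Delta\kappa^2)^2/\min(d^2,p).$$
We prove that no algorithm improves on this block length when $\kappa^2\le\frac14\min(d,\lfloor p/2\rfloor)$ and one of the following holds: $\Delta\kappa^4\ge d^3$, $d\ge p/2$, or $d$ is bounded. For fixed dimension, jump size and number of breaks, the optimal count is thus $1+n/\Delta^2$ up to a logarithmic factor, where earlier methods need order $n/\Delta$ or more. If the noise variances may change at the breaks, order $n/\Delta$ is necessary in that setting.

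**Keywords:** Block segmentation; Lower bounds; Phase randomization; Query complexity; Structural breaks.

## 1. Introduction

Long multivariate recordings, such as those collected in neuroscience and finance, are often modeled as piecewise stationary VAR processes. The fused lasso procedure of Safikhani and Shojaie (2020) and the dynamic program of Wang et al. (2019) locate the breaks consistently. Both treat every time point as a candidate, which is expensive for long series.

Several methods achieve a sublinear cost. The block segmentation scheme (BSS) of Safikhani, Bai, and Michailidis (2021) ties the VAR parameters within blocks of length $b_n$ and costs roughly $n/b_n+b_n$. Its authors single out the admissible size of $b_n$ as a main difficulty, since long blocks may conceal breaks. For mean shifts, Lu, Banerjee, and Michailidis (2017) begin with a subsample whose stride is shorter than $\Delta$. Kovács et al. (2020) use stored cumulative sums and $O((n/\Delta)\log n)$ evaluations of a gain function. They leave open the trade-off between the number of evaluations and statistical performance when there are several breaks. Graf and Thuot (2026) prove lower bounds for noisy point queries, in which the reciprocal of the spacing again appears. To our knowledge, no earlier guarantee for multiple breaks goes below order $n/\Delta$.

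This article determines how far the block approach can be taken. Every criterion in BSS depends on the data through Gram matrices of time intervals, and its sublinear cost presumes that the block matrices have already been formed. We therefore charge one unit for each Gram matrix that an algorithm consults, and allow the intervals to be chosen adaptively.

In this model $n/\Delta$ is not the limit. The effects of neighboring segments on the sample autocovariances can cancel to first order. Their effects on the residual sum of squares cannot, because the noise variance is common to all segments. A break raises that sum by order $\Delta\kappa^2$, while its fluctuation over $b$ time points grows only like $\sqrt b$. A block of length quadratic in $\Delta$ therefore still shows whether it contains a break. Theorem 1 turns this into an algorithm, and Theorem 2 gives lower bounds for all adaptive algorithms. Under the conditions in the abstract, the bounds agree up to a factor $\log(np)$, with no restriction on $p$ relative to $n$ or $\Delta$. Theorem 3 shows that the gain is lost, in fixed dimension, when the noise variances may change.

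The lower bound is the main technical challenge. A Gram matrix contains order $p^2$ dependent quadratic forms, and for blocks of length at most $p$ it determines the raw data. We show that a block of length a large multiple of $\Delta+p$ has nearly the same summary as a shorter series together with an independent circular series. The circular summary has a large symmetry group, which reduces the problem to a second moment calculation.

Several ingredients are borrowed. The slow rotation that detaches the circular series is the gradual exchange technique of Berg (1975). The symmetry is the phase randomization used for surrogate data by Prichard and Theiler (1994). The averaging over sparse supports follows Baraud (2002). Detecting a signal through excess variance is standard in regression (Ingster, Tsybakov, and Verzelen 2010).

Section 2 gives the model and the cost measure, and Section 3 the algorithm. Section 4 states the results, and Section 5 lists what remains open. Technical lemmas are in Appendix A and the main proofs in Appendix B.

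## 2. Model Formulation

Fix the lag order $q\ge1$ and let $p\ge2$. Let $1=t_0<t_1<\dots<t_{m_0+1}=n+1$. Consider independent, stable, stationary Gaussian processes
$$y^{(j)}_t=\Phi^{(j)}Y^{(j)}_{t-1}+\varepsilon^{(j)}_t,\qquad \varepsilon_t^{(j)}\sim N(0,\sigma^2I_p),\qquad j=1,\dots,m_0+1,$$
where $\Phi^{(j)}\in\mathbb R^{p\times pq}$ and $Y^{(j)}_{t-1}$ stacks the previous $q$ values. As in Safikhani, Bai, and Michailidis (2021), the observed series is their concatenation. We set $y_t=y_t^{(j)}$ and $\varepsilon_t=\varepsilon_t^{(j)}$ for $t_{j-1}\le t<t_j$. The initial values $y_{1-q},\dots,y_0$ come from the first process.

Let $Y_{t-1}$ stack $y_{t-1},\dots,y_{t-q}$, and let $Z_t=(y_t^\top,Y_{t-1}^\top)^\top$. A *query* specifies an interval $I$ and returns
$$S(I)=\sum_{t\in I}Z_tZ_t^\top .$$
We write $S_\tau=S([1,\tau])$, with $S_0=0$.

The algorithm knows a sparsity bound $d$, a bound $M$ on the coefficients, and lower bounds $\kappa$ and $\Delta$ on the jumps and spacings. It does not know $\sigma^2$ or $m_0$.

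*Notation.* For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. Total variation distance is written TV. Put
$$\Lambda=\log(np),\qquad \rho=\min(d^2,p),\qquad d_0=\min(d,\lfloor p/2\rfloor),$$
$$b_2=(\Delta\kappa^2)^2/\rho,\qquad b^\star=\Delta+p+b_2 .$$
Constants $c,C$, with or without subscripts, are positive and depend only on $q$, $M$ and the constant $K$ in Assumption A1 below.

## 3. A Long-Block Algorithm

Let $h=\lfloor\Delta/10\rfloor$ and $\bar k=\lfloor n/h\rfloor$. The *cells* are $B_k=((k-1)h,kh]$ for $k\le\bar k$. A *run* is a union of consecutive cells. For a run $I$, let $I^+$ be $I$ with one cell added on each side.

**Local fits.** For a set of rows $A\subseteq[p]$, let
$$\mathrm{RSS}_A(I,\Psi)=\sum_{t\in I}\|(y_t-\Psi Y_{t-1})_A\|_2^2 .$$
We omit $A$ when $A=[p]$. With $\widehat\Gamma=|I|^{-1}\sum_{t\in I}Y_{t-1}Y_{t-1}^\top$, compute a minimizer of
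$$|I|^{-1}\mathrm{RSS}(I,\Psi)+\lambda\|\Psi\|_1,\qquad \lambda=C_\lambda\|\widehat\Gamma\|_\infty\sqrt{\Lambda/|I|}.$$
Let $\mathcal N$ be the set of $p\times pq$ matrices with at most $d$ nonzero entries, all in $(np)^{-1}\mathbb Z\cap[-M,M]$. Let $\widehat\Phi(I)$ be a point of $\mathcal N$ nearest to the minimizer in Frobenius norm. It is found by rounding and keeping the best $d$ entries. Put $\mathrm{RSS}_A(I)=\mathrm{RSS}_A(I,\widehat\Phi(I))$. All of these quantities require only the query $S(I)$.

**Variance screening step.** Let $b=c_0b_2/\Lambda$ and $\beta=\lfloor b/h\rfloor$. If $\beta<2$, retain the cells $B_2,\dots,B_{\bar k-2}$ and go to the next step.

Otherwise, if $d^2\le p$, let $\mathcal A$ consist of the single rows and put $g=d$. If $d^2>p$, let $\mathcal A=\{[p]\}$ and put $g=1$. In both cases $g^2|A|=\rho$ for $A\in\mathcal A$. Set $\widehat\sigma^2=\mathrm{RSS}(B_1)/(ph)$ and initialize a reference run $J=B_1$. A run $I$ is *flagged* if
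$$\max_{A\in\mathcal A}\Big\{\mathrm{RSS}_A(I^+)-\frac{|I^+|}{|J|}\mathrm{RSS}_A(J)\Big\}>c_1\widehat\sigma^2\frac{\Delta\kappa^2}{g}.\tag{1}$$
Move through $B_2,\dots,B_{\bar k-2}$ from left to right, each time taking the next $\min(2|J|/h,\beta)$ cells, or all that remain. Process each run as follows.

- If it is not flagged, discard it. If it is longer than $J$, it becomes the new $J$.
- If it is flagged and is a single cell, retain it.
- Otherwise split it into two nearly equal runs and process both.

Doubling the reference run calibrates the unknown $\sigma^2$ to the precision that each block length requires.

**Clustering step.** Mark a retained cell $B_k$ if $\|\widehat\Phi(B_{k-1})-\widehat\Phi(B_{k+2})\|_F>\kappa/2$. Put marked cells whose indices differ by at most four in the same cluster.

**Bisection step.** From each cluster choose one cell $B_k$, and set $\widehat\Phi_-=\widehat\Phi(B_{k-3})$ and $\widehat\Phi_+=\widehat\Phi(B_{k+4})$. Let $r=\lceil C_rd\Lambda/\min(\kappa^2,1)\rceil$. Call the window $I_s=[s,s+r)$ *left* if $\mathrm{RSS}(I_s,\widehat\Phi_-)<\mathrm{RSS}(I_s,\widehat\Phi_+)$, and *right* otherwise. Bisect between the first points of $B_{k-3}$ and $B_{k+4}$ to find $s$ with $I_s$ left and $I_{s+1}$ right. Report $s$ as a break point.

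## 4. Query Complexity of Break Detection

We work under three assumptions, with fixed $K\ge4$ and $M\ge1$.

**A1.** For each $j$, the spectral density $f_j$ of $y^{(j)}$ satisfies $K^{-1}\sigma^2I\preceq2\pi f_j(\omega)\preceq K\sigma^2I$ at every frequency.

**A2.** Each $\Phi^{(j)}$ has at most $d$ nonzero entries, and $\|\Phi^{(j)}\|_\infty\le M$.

**A3.** All jumps satisfy $\|\Phi^{(j+1)}-\Phi^{(j)}\|_F\ge\kappa$, all segments have length at least $\Delta$, and $m_0\le m$.

Assumption A1 is the usual spectral condition (Basu and Michailidis 2015). It implies that the covariance matrix of any finite stretch of $y^{(j)}$ has eigenvalues in $[\sigma^2/K,K\sigma^2]$.

Call an output *correct* if it consists of exactly $m_0$ points and the $j$th is within $\Delta/4$ of $t_j$. Let $\mathsf Q$ be the least number of queries with which some randomized adaptive algorithm is correct with probability at least $2/3$ under every model satisfying A1–A3.

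**Theorem 1.** *Suppose A1–A3 hold and*
$$\Delta\min(\kappa^2,1)\ge C_0d^2\Lambda\tag{2}$$
*for a large constant $C_0$. For suitable tuning constants, the following holds with probability at least $1-1/(np)$. The algorithm returns exactly $m_0$ points, they satisfy*
$$\max_j|\widehat t_j-t_j|\le\frac{Cd\Lambda}{\min(\kappa^2,1)}\le\frac\Delta4,$$
*and the number of queries is at most*
$$C\Big\{\frac{n}{\Delta+b_2/\Lambda}+(m_0+1)\log n\Big\}.$$
*In exact arithmetic, the same output can also be obtained from $\lceil n/p\rceil+1$ queries.*

For a constant jump size, the localization error is the $d\log p$ rate of BSS with $\log(np)$ in place of $\log p$. The next result limits every algorithm, whatever its computing power.

**Theorem 2.** *Let $n\ge2\Delta$, $m\ge3$ and $\kappa^2\le d_0/4$.*

*(a) With $\bar b=b^\star+\kappa^2\Delta^{3/2}/\sqrt{d_0}$, we have $\mathsf Q\ge c\,n/\bar b$.*

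*(b) If $m\le c\,n/(\Delta+p)$, then $\mathsf Q\ge c\,m\log\dfrac{n}{m(\Delta+p)}$.*

**Corollary 1.** *Suppose (2) and the conditions of Theorem 2 hold. Suppose also that $\Delta\kappa^4\ge d^3$, or $d\ge p/2$, or $d$ is bounded (the constants then depend on the bound). Then*
$$cN^\star\le\mathsf Q\le CN^\star\log(np),\qquad N^\star=1+\frac n{b^\star}+\min\Big\{m,\frac n{\Delta+p}\Big\}.$$

*Remark 1.* Assumptions A3 and A4 of Safikhani, Bai, and Michailidis (2021) keep the jumps bounded below and force $\Delta/(d^{12}\log p)\to\infty$. The condition $\Delta\kappa^4\ge d^3$ therefore holds eventually under their assumptions, whatever the dimension.

*Remark 2.* Part (a) also limits fixed block sizes. Its proof places three breaks inside a block of length $C\bar b$ in such a way that the list of all block summaries is within total variation $1/12$ of the list for white noise.

The common noise covariance was adopted in BSS out of concern for identifiability. It turns out to govern the computational cost as well.

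**Theorem 3.** *Enlarge the model by taking $\sigma=1$ in A1 and allowing each segment its own diagonal noise covariance, with entries in $[3/4,1]$. Under the conditions of Theorem 2,*
$$\mathsf Q\ge \frac{c\,n}{\Delta+p+p\Delta\kappa^2}.$$

### 4.1. Computational Complexity Considerations

Storing the cumulative sums takes one pass over the data, as does forming the block matrices for BSS. After that, each query costs $O(p^2)$ operations and is followed by at most one lasso fit. Our counts concern the work after this pass.

Let $p$, $d$, $\kappa\le\sqrt{d_0}/2$ and $m\ge3$ be fixed, and let $\Delta\asymp n^\alpha$ with $0<\alpha<1$. The assumptions of BSS then require $b_n=o(\sqrt\Delta)$. The orders compare as follows.

| Procedure or bound | Number of queries |
|---|---|
| BSS | more than $n^{1-\alpha/2}$ |
| Scanning at scale $\Delta$ | at least $n^{1-\alpha}$ |
| Theorem 1 | at most $(n^{1-2\alpha}+1)\log n$ |
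| Any algorithm (Theorem 2) | at least $n^{1-2\alpha}+\log n$ |
| Any algorithm, changing variances (Theorem 3) | at least $n^{1-\alpha}$ |

In particular, $\mathsf Q\asymp\log n$ for $1/2\le\alpha<1$.

## 5. Concluding Remarks

With a common noise variance, the scale at which a VAR series must be summarized can be far coarser than the spacing of its breaks. Under the conditions of Corollary 1, that scale is $b^\star$ up to a logarithmic factor.

Two gaps remain. One is this logarithmic factor. The other arises when $d$ is unbounded, $d<p/2$ and $\Delta\kappa^4<d^3$. There $\bar b$ may exceed $b^\star$, by a factor of at most $Cp^{1/4}$. The constants have not been optimized, and we make no claim about numerical performance.

## Appendix A: Technical Lemmas

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1 and its proof). Let $\xi$ have independent standard normal or independent Rademacher entries, and let $B$ be a square matrix. Then
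$$\mathbb P\{|\xi^\top B\xi-\operatorname{tr}B|>C(\|B\|_F\sqrt x+\|B\|_{\rm op}x)\}\le2e^{-x},$$
and $\mathbb Ee^{\lambda(\xi^\top B\xi-\operatorname{tr}B)}\le e^{C\lambda^2\|B\|_F^2}$ for $|\lambda|\le c/\|B\|_{\rm op}$.

### A.1. Uniform bounds for local fits

Call $t$ *irregular* if $t_j\le t<t_j+q$ for some $j\ge1$. Call an interval *clean* if it contains no irregular time. A clean interval lies in a single segment $j$, and $y_t=\Phi^{(j)}Y_{t-1}+\varepsilon_t$ throughout it. Define
$$E_A(I)=\sum_{t\in I}\|(\varepsilon_t)_A\|_2^2,\qquad G_A(I,\Psi)=\sum_{t\in I}\|(y_t-\varepsilon_t-\Psi Y_{t-1})_A\|_2^2 .$$

**Lemma 1.** *Suppose A1 and A2 hold and $C_\lambda$ is large. With probability at least $1-1/(np)$, the following hold for all intervals $I$, all $\Psi\in\mathcal N$, and all $A$ equal to a single row or to $[p]$.*

*(i) $\big|E_A(I)-\sigma^2|A||I|\big|\le C\sigma^2(\sqrt{|A||I|\Lambda}+\Lambda)$.*

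*(ii) $|\mathrm{RSS}_A(I,\Psi)-E_A(I)-G_A(I,\Psi)|\le\frac12G_A(I,\Psi)+C\sigma^2d\Lambda$.*

*(iii) If $I$ is clean, lies in segment $j$, and $|I|\ge Cd\Lambda$, then $G_A(I,\Psi)$ lies between two constant multiples of $\sigma^2|I|\,\|(\Psi-\Phi^{(j)})_A\|_F^2$.*

*(iv) If $I$ is clean, lies in segment $j$, and $|I|\ge Cd^2\Lambda$, then $\|\widehat\Phi(I)-\Phi^{(j)}\|_F^2\le Cd\Lambda/|I|$.*

*Proof.* There are at most $e^{Cd\Lambda}$ triples $(I,A,\Psi)$ and at most $e^{C\Lambda}$ pairs $(I,A)$. We take union bounds over them. Part (i) is Hanson–Wright with $x=C\Lambda$.

For (ii), the vector $e_t=(y_t-\varepsilon_t-\Psi Y_{t-1})_A$ is determined by the past of all the processes $y^{(j)}$, and $\varepsilon_t$ is independent of that past. With $U=\sum_{t\in I}\langle(\varepsilon_t)_A,e_t\rangle$, it follows that
$$\mathbb E\exp(\lambda U-\lambda^2\sigma^2G_A/2)\le1 .$$
Taking $\lambda=\pm1/(2\sigma^2)$ gives $2|U|\le G_A/2+4\sigma^2x$ with probability at least $1-2e^{-x}$. Since $\mathrm{RSS}_A-E_A-G_A=2U$, the choice $x=Cd\Lambda$ proves (ii).

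For (iii), let $D=(\Psi-\Phi^{(j)})_A$. Then $G_A$ is the squared norm of the Gaussian vector $(DY_{t-1})_{t\in I}$. By A1, its covariance has trace within a factor $K$ of $\sigma^2|I|\|D\|_F^2$, and operator norm at most $qK\sigma^2\|D\|_F^2$. By Hanson–Wright, $G_A$ is within a factor two of its mean with probability at least $1-2e^{-c|I|}$.

For (iv), we use the standard lasso argument (Bickel, Ritov, and Tsybakov 2009). Let $\Gamma=\operatorname{Cov}(Y^{(j)}_{t-1})$. Hanson–Wright gives, for all such $I$,
$$\|\widehat\Gamma-\Gamma\|_\infty+\Big\||I|^{-1}\sum_{t\in I}\varepsilon_tY_{t-1}^\top\Big\|_\infty\le C\sigma^2\sqrt{\Lambda/|I|}.$$
Hence $\|\widehat\Gamma\|_\infty\asymp\sigma^2$, and $\lambda$ is at least four times the second term. Comparing the lasso objective with its value at $\Phi^{(j)}$ shows that the lasso error $D$ satisfies
$$\|D\|_1\le4\sqrt d\|D\|_F,\qquad \operatorname{tr}(D\widehat\Gamma D^\top)\le\tfrac32\lambda\sqrt d\|D\|_F .$$
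On the other hand, since $|I|\ge Cd^2\Lambda$,
$$\operatorname{tr}(D\widehat\Gamma D^\top)\ge\frac{\sigma^2}K\|D\|_F^2-\|\widehat\Gamma-\Gamma\|_\infty\|D\|_1^2\ge\frac{\sigma^2}{2K}\|D\|_F^2 .$$
Thus $\|D\|_F^2\le Cd\Lambda/|I|$. Projection onto $\mathcal N$ gives an error of at most $2\|D\|_F+\sqrt d/(np)$. ∎

### A.2. White noise absorbs small changes in a summary

Let $H=(H_0,\dots,H_q)$ be $p\times p$ matrices with $H_0$ symmetric. Write $\|H\|^2=\sum_k\|H_k\|_F^2$. Let $\mathcal T(H)$ be the symmetric block Toeplitz matrix whose $(i,i+k)$ blocks equal $H_k$.

**Lemma 2.** *Let $\ell\ge Cp$, and let $H$ and $z$ be random. Suppose the rows $x_t$ with $a<t\le a+\ell-q$ are i.i.d. $N(0,I_p)$ and jointly independent of $H$, $z$ and the other rows of $x$. Then adding $\mathcal T(H)$ to every member of the last family in*
$$\big(z,\ (S_\tau(x))_{\tau\le a},\ (S_\tau(x))_{\tau\ge a+\ell}\big)$$
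*changes its law by at most $C(\mathbb E\|H\|^2/\ell)^{1/2}+e^{-c\ell}$ in total variation.*

*Proof.* We first record a bound for a Wishart matrix $W$ with identity scale and $k\ge2p+8$ degrees of freedom. For fixed symmetric $B$,
$$\mathrm{TV}(W+B,W)\le C\|B\|_F/\sqrt k.\tag{3}$$
The density $\varphi$ of $W$ is proportional to $\det(W)^\alpha e^{-\operatorname{tr}W/2}$ on the positive cone, where $\alpha=(k-p-1)/2>2$. Its extension by zero is twice continuously differentiable. By the Cauchy–Schwarz inequality and the information identity,
$$\|\varphi(\cdot-B)-\varphi\|_{L^1}^2\le\|\partial_B\varphi\|_{L^1}^2\le\alpha\,\mathbb E\operatorname{tr}(W^{-1}BW^{-1}B)\le\alpha\operatorname{tr}(B\,\mathbb E[W^{-2}]B).$$
Now (3) follows from the formula (von Rosen 1988)
$$\mathbb EW^{-2}=\frac{k-1}{(k-p)(k-p-1)(k-p-3)}\,I .$$

Choose a set $F\subset(a+q,a+\ell/2]$ of $f\ge c\ell$ times at mutual distances greater than $2q$. Let $X$, $V_k^-$ and $V_k^+$ be the $f\times p$ matrices of the rows at times $F$, $F-k$ and $F+k$. Condition on $H$, $z$ and all rows outside $F$. The sums with $\tau\le a$ are then fixed. Each sum with $\tau\ge a+\ell$ is a fixed matrix plus $\mathcal T(\mathcal D)$, where
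$$\mathcal D_0=X^\top X,\qquad \mathcal D_k=X^\top V_k^-+(V_k^+)^\top X\quad(1\le k\le q).$$
It suffices to compare $\mathcal D+H$ with $\mathcal D$.

The matrix $V=[V_1^-,\dots,V_q^-,V_1^+,\dots,V_q^+]$ is $f\times2qp$ with i.i.d. standard normal entries. Its least singular value is below $\sqrt f-\sqrt{2qp}-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001). Outside an event of probability $e^{-c\ell}$, it is therefore at least $\sqrt f/2$. Put
$$\Omega=(V^\top V)^{1/2},\qquad U=\Omega^{-1}V^\top X,\qquad W=X^\top X-U^\top U .$$
Then $U$ has i.i.d. standard normal entries, and $W$ is an independent Wishart matrix with $f-2qp\ge f/2$ degrees of freedom. Moreover, $\mathcal D$ is a function of $(U,W)$.

Let $N=\Omega^{-1}[H_1,\dots,H_q,0,\dots,0]^\top$, so that $\|N\|_F\le2\|H\|/\sqrt f$. The same function, evaluated at
$$(U+N,\ W+H_0-\Xi),\qquad \Xi=U^\top N+N^\top U+N^\top N,$$
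equals $\mathcal D+H$. We may assume $\|N\|_F\le1$, since otherwise the conditional bound to be proved is trivial. Then $\mathbb E\|\Xi\|_F\le3\sqrt p\|N\|_F$.

Apply (3) conditionally on $U$, and use $\mathrm{TV}(U+N,U)\le\|N\|_F/2$. The conditional distance is at most
$$\tfrac12\|N\|_F+C\big(\|H_0\|_F+3\sqrt p\|N\|_F\big)/\sqrt f\le C\|H\|/\sqrt f .$$
Averaging completes the proof. ∎

### A.3. Detaching a circular series

Let $p_1=\lfloor p/2\rfloor$ and $\mu=\kappa/\sqrt{d_0}$, and suppose $\mu\le1/2$. For a set $\mathcal S\subseteq[p_1]$ of size $d_0$ and signs $\eta_i$, put
$$\Phi=\mu\sum_{i\in\mathcal S}\eta_i\,e_{p_1+i}e_i^\top ,$$
where $e_i$ is the $i$th coordinate vector. We call coordinate $i$ a *source* and coordinate $p_1+i$ its *target*.

A *pattern* consists of two independent stationary pieces of length $\Delta$. They have unit noise variance, lag-one matrices $\Phi$ and $-\Phi$, and no other lags. We have $\Phi^2=0$, $\|\Phi\|_{\rm op}\le1/2$ and $\|\Phi\|_F=\kappa$. A pattern placed well inside white noise therefore satisfies A1–A3 and creates three breaks.

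A *loop* is an array $z=(z_s)_{s\in\mathbb Z/\ell\mathbb Z}$. It is either standard white noise, or such noise with an independent pattern in positions $\lfloor\ell/2\rfloor+1,\dots,\lfloor\ell/2\rfloor+2\Delta$. Its summary is $\mathcal M(z)=(\sum_sz_sz_{s-k}^\top)_{k=0}^q$, with cyclic indices.

**Lemma 3.** *Let $\ell\ge C(\Delta+p)$. Let $x$ be a centered Gaussian series that is standard white noise on $(a,a+2\ell]$, and suppose this stretch and the parts before and after it are mutually independent. Let $z$ be an independent loop. Form $y$ by inserting $z_1,\dots,z_\ell$ into $x$ after time $a+\ell$. Then the joint law of the sums $S_\tau(y)$ with $\tau\notin(a,a+3\ell)$ is within total variation $Cp/\ell$ of the joint law of*
$$\widetilde S_\tau=\begin{cases}S_\tau(x),&\tau\le a,\\ S_{\tau-\ell}(x)+\mathcal T(\mathcal M(z)),&\tau\ge a+3\ell.\end{cases}\tag{4}$$

*Proof.* Let $R=\lfloor\ell/4\rfloor$ and $\bar x_s=x_{a+\ell+s}$. Put $\theta_s=\frac\pi2\min\{1,\max(0,s/R)\}$. For $1-q\le s\le R+q$, define
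$$u_s=\bar x_s\cos\theta_s+z_s\sin\theta_s,\qquad v_s=-\bar x_s\sin\theta_s+z_s\cos\theta_s .$$
All the rows used here lie outside the pattern, so they are i.i.d. standard normal. Rotations preserve their joint law, and changing the sign of the tail of $x$ preserves its law. Hence $y$ may be realized as
$$\dots,\bar x_{-1},\bar x_0,\ \ u_1,\dots,u_R,\ \ z_{R+1},\dots,z_\ell,\ \ v_1,\dots,v_R,\ \ -\bar x_{R+1},-\bar x_{R+2},\dots$$

For $s\le0$ we have $(u_s,v_s)=(\bar x_s,z_s)$, and for $s\ge R$ we have $(u_s,v_s)=(z_s,-\bar x_s)$. Summing lagged products along the displayed sequence therefore gives
$$S_\tau(y)=S_{\tau-\ell}(x)+\mathcal T(\mathcal M(z)+H)\qquad(\tau\ge a+3\ell),$$
where
$$H_k=\sum_{s=1}^{R+q}\big(u_su_{s-k}^\top+v_sv_{s-k}^\top-\bar x_s\bar x_{s-k}^\top-z_sz_{s-k}^\top\big).$$
With $\phi_s=\theta_s-\theta_{s-k}$, the $s$th summand equals
$$(\cos\phi_s-1)(\bar x_s\bar x_{s-k}^\top+z_sz_{s-k}^\top)+\sin\phi_s\,(z_s\bar x_{s-k}^\top-\bar x_sz_{s-k}^\top).$$
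Thus $H_0=0$. For $k\ge1$, the Gaussian products contributing to a given entry are orthonormal. Since $|\phi_s|\le\pi q/(2R)$,
$$\mathbb E\|H_k\|_F^2=4p^2\sum_s(1-\cos\phi_s)\le Cp^2/\ell .$$
The matrices $H_k$ do not involve the rows of $x$ in $(a,a+\ell-q]$. Lemma 2 therefore removes $H$ at a cost of $Cp/\ell+e^{-c\ell}\le Cp/\ell$. ∎

### A.4. A circular summary hides a pattern

**Lemma 4.** *Let $\ell\ge C\bar b$ be odd. Let $z^0$ be a white loop, and let $z^1$ be a loop carrying a pattern with uniformly random $\mathcal S$ and $\eta$. Then $\mathrm{TV}(\mathcal M(z^0),\mathcal M(z^1))\le1/36$.*

*Proof.* View a loop as an $\ell\times p$ matrix, and let $L$ be the cyclic lag operator. Then $\mathcal M_k(z)=z^\top L^kz$. Let $O$ be uniform on the group of real circulant matrices with eigenvalues in $\{\pm1,\pm\mathrm i\}$. These matrices are orthogonal and commute with $L$, so $\mathcal M(Oz)=\mathcal M(z)$. It suffices to show that the $\chi^2$-divergence of $Oz^1$ from white noise is small.

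*Step 1: a trace bound.* Let $v\in[-1,1]^\ell$ have at most $2\Delta$ nonzero entries. Put $T_v=\operatorname{tr}\{\operatorname{diag}(v)O\operatorname{diag}(v)O^\top\}$. We claim that
$$\mathbb Ee^{\lambda T_v}\le\exp\Big\{\frac\lambda\ell\Big(\sum_sv_s\Big)^2+C\lambda^2\frac{\Delta^3}{\ell^2}\Big\}\qquad\text{for }|\lambda|\le c\ell/\Delta.\tag{5}$$
Let $\zeta$ be the vector of eigenvalues of $O$, and let $\widehat v$ be the unnormalized discrete Fourier transform of $v$. Then $T_v=\zeta^*B\zeta$, where $B_{jk}=|\widehat v(j-k)|^2/\ell^2$.

The matrix $B$ is symmetric and has trace $(\sum_sv_s)^2/\ell$. Its entries lie in $[0,4\Delta^2/\ell^2]$. By Parseval's identity, its row sums are at most $2\Delta/\ell$. Hence
$$\|B\|_{\rm op}\le2\Delta/\ell,\qquad \|B\|_F^2\le8\Delta^3/\ell^2 .$$
For independent Rademacher variables $\xi_j$, we may write $\zeta_0=\xi_0$ and
$$\zeta_j=\overline{\zeta_{-j}}=e^{-\mathrm i\pi/4}(\xi_j+\mathrm i\xi_{-j})/\sqrt2,\qquad1\le j\le(\ell-1)/2 .$$
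The map $\xi\mapsto\zeta$ is unitary, so Hanson–Wright gives (5).

*Step 2: the second moment.* Let $w$ equal $+1$ on the first piece of the pattern and $-1$ on the second, except at the first position of each piece, and let it vanish elsewhere. Let $\widetilde w$ equal $+1$ and $-1$ at those two positions and vanish elsewhere. Then $\sum_sw_s=0$, and the entrywise sum of squares $\iota=w^2+\widetilde w^2$ is the indicator of the pattern. Write $D=\operatorname{diag}(w)$ and $\widetilde D=\operatorname{diag}(\widetilde w)$.

The source columns $X_i$ of $Oz^1$ are white. For $i\in\mathcal S$, the corresponding target column is independent white noise plus
$$\mu\eta_i\,O(DLO^\top X_i+\widetilde D\widetilde X_i).$$
Here $\widetilde X_i$ is an independent standard normal vector, which supplies the unobserved predecessors of the two stationary pieces. All other columns are white.

Let primes denote an independent copy of $(\mathcal S,\eta,O,\widetilde X)$. The second moment formula for Gaussian mean shifts gives
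$$1+\chi^2=\mathbb E\prod_{i\in\mathcal S\cap\mathcal S'}\exp(\mu^2\eta_i\eta_i'\,\gamma_i^\top P^\top P'\gamma_i),$$
where $\gamma_i$ stacks $X_i,\widetilde X_i,\widetilde X_i'$, and
$$P=O[DLO^\top,\ \widetilde D,\ 0],\qquad P'=O'[DLO'^\top,\ 0,\ \widetilde D].$$
Evaluate $T_v$ at $O^\top O'$, which is again uniform on the group. Circulant matrices commute, and $PP^\top=O\operatorname{diag}(\iota)O^\top$. Therefore
$$\operatorname{tr}(P^\top P')=T_w,\qquad\|P^\top P'\|_F^2=T_\iota,\qquad\|P^\top P'\|_{\rm op}\le1 .$$
We have $\mu^2\le1/4$, and $-\frac12\log(1-2u)\le u+2u^2$ for $|u|\le1/4$. Integrating over the independent vectors $\gamma_i$ thus yields
$$1+\chi^2\le\mathbb E\exp(\mu^2\nu T_w+2\mu^4NT_\iota),\qquad N=|\mathcal S\cap\mathcal S'|,\quad\nu=\sum_{i\in\mathcal S\cap\mathcal S'}\eta_i\eta_i' .$$

*Step 3: averaging.* Since $\Delta\kappa^2\le\rho+b_2\le b^\star$, we have $\ell\ge C\Delta\kappa^2$. Both $2\mu^2|\nu|$ and $4\mu^4N$ are at most $2\kappa^2$, so they lie in the range of (5). By Cauchy–Schwarz and (5), the expectation over the circulant matrices is at most
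$$\exp\Big\{C\frac{\mu^4\Delta^3}{\ell^2}\nu^2+8\frac{\mu^4\Delta^2}{\ell}N+C\frac{\mu^8\Delta^3}{\ell^2}N^2\Big\}.$$
The third term is at most a constant times the second, because $\mu^4N\Delta\le\ell$.

Let $u=C\mu^4\Delta^3/\ell^2$ be the coefficient of $\nu^2$. The last term of $\bar b$ ensures that
$$uN\le C\kappa^4\Delta^3/(d_0\ell^2)\le1/4 .$$
Given $N$, the variable $\nu$ is a sum of $N$ independent signs, so $\mathbb E(e^{u\nu^2}\mid N)\le(1-2uN)^{-1/2}\le e^{2uN}$. Since $\Delta\le\ell$, we conclude that
$$1+\chi^2\le\mathbb Ee^{\vartheta N},\qquad \vartheta=C\frac{\mu^4\Delta^2}\ell=C\frac{\rho\,b_2}{d_0^2\,\ell}.$$
The variable $N$ is hypergeometric, and its exponential moments are bounded by those of the corresponding binomial (Hoeffding 1963, Theorem 4). Hence
$$1+\chi^2\le\exp\{(d_0^2/p_1)(e^\vartheta-1)\}.$$
Finally, $\rho\le3\min(d_0^2,p_1)$. Taking $\ell/b_2$ large makes $\vartheta$ an arbitrarily small multiple of $\min(1,p_1/d_0^2)$, and so makes $\chi^2$ arbitrarily small. The bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

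## Appendix B: Proofs of the Main Results

### Proof of Theorem 1

Work on the event of Lemma 1. For large $C_0$, condition (2) gives $h\ge2q$, $h\ge r$ and $h\ge Cd^2\Lambda$. Let $B_{k_j}$ be the cell containing $t_j$. The irregular times of this break lie in $B_{k_j}\cup B_{k_j+1}$. Moreover, $11\le k_j\le\bar k-8$, and consecutive $k_j$ differ by at least ten.

*Screening.* Suppose $\beta\ge2$. Lemma 1 applied to the clean cell $B_1$ gives $\widehat\sigma^2\in[\sigma^2/2,2\sigma^2]$. Every interval used in (1) has length between $h$ and $2b$, and $|I^+|\le4|J|$. For $A\in\mathcal A$, put
$$\delta=C\sigma^2\big(\sqrt{|A|b\Lambda}+d\Lambda\big)\le C\big(\sqrt{c_0}+C_0^{-1}\big)\sigma^2\Delta\kappa^2/g .$$
By (i) and (ii), every interval $I$ of such a length satisfies
$$\mathrm{RSS}_A(I)\ge\sigma^2|A||I|+\tfrac12G_A(I,\widehat\Phi(I))-\delta .$$
If $I$ is clean, then (i)–(iv) give $\big|\mathrm{RSS}_A(I)-\sigma^2|A||I|\big|\le\delta$.

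Now let a run $I$ contain an irregular time of the break $t_j$. Then $I^+$ contains a clean interval of length at least $h/2$ in each of the segments $j$ and $j+1$. By (iii) and the triangle inequality, every $\Psi\in\mathcal N$ satisfies
$$G_A(I^+,\Psi)\ge c\sigma^2h\,\|(\Phi^{(j+1)}-\Phi^{(j)})_A\|_F^2 .$$
The jump has at most $2d$ nonzero rows. Hence some $A\in\mathcal A$ has $\frac12G_A(I^+,\widehat\Phi(I^+))\ge c_2\sigma^2\Delta\kappa^2/g$, where $c_2$ does not depend on $c_0$ or $C_0$.

Set $c_1=c_2/4$. Choose $c_0$ small and $C_0$ large so that $5\delta<c_2\sigma^2\Delta\kappa^2/(8g)$. Provided $J$ is clean, we obtain two conclusions:

- if $I^+$ is clean, then $I$ is not flagged;
- if $I$ is not clean, then $I$ is flagged.

The second conclusion shows by induction that $J$ is always clean. It also shows that every $B_{k_j}$ is retained.

The runs at a given depth of the recursion are disjoint, so by the first conclusion at most $4m_0$ of them are flagged. There are $O(\log n)$ depths, and at most $4m_0$ cells are retained. An unflagged run at the top level doubles $J$, or has $\beta$ cells, or is the last run. Screening therefore uses $O(n/b+(m_0+1)\log n)$ queries. If $\beta<2$, screening is skipped and $O(n/\Delta)$ cells are retained.

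*Clustering.* By (iv) and (2), the fit on every clean cell has error at most $\kappa/8$. Hence $B_{k_j}$ is marked. If $B_k$ is marked, then $B_{k-1}\cup\dots\cup B_{k+2}$ is not clean, so $|k-k_j|\le2$ for some $j$. There are thus exactly $m_0$ clusters, one for each break. This step uses two queries per retained cell.

*Bisection.* For the cluster of $t_j$, the cells $B_{k-3}$ and $B_{k+4}$ are clean and lie in segments $j$ and $j+1$. No other break lies between them. For a clean window $I_s$ in segment $j$, parts (ii)–(iv) and $r\le h$ give
$$\mathrm{RSS}(I_s,\widehat\Phi_+)-\mathrm{RSS}(I_s,\widehat\Phi_-)\ge c\sigma^2r\kappa^2-C\sigma^2d\Lambda>0$$
when $C_r$ is large. Such a window is therefore left. In the same way, a clean window in segment $j+1$ is right.

Bisection finds an adjacent left–right pair with $O(\log n)$ queries. The union of the two windows cannot be clean, so $|s-t_j|\le r+q$. By (2), this is at most $\Delta/4$. Adding the counts for the three steps proves the first assertion.

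*Recovery from $\lceil n/p\rceil+1$ queries.* If $|I|\le p$, the vectors $Y_{t-1}$ with $t\in I$ are almost surely linearly independent. Writing $\dagger$ for the pseudoinverse, the matrix
$$\Big(\sum_{t\in I}y_tY_{t-1}^\top\Big)\Big(\sum_{t\in I}Y_{t-1}Y_{t-1}^\top\Big)^{\dagger}$$
then maps $Y_{t-1}$ to $y_t$ for every $t\in I$. The query $S(\{1\})$ determines $Z_1$ up to sign. A partition into intervals of length at most $p$ then determines the whole series recursively, up to one global sign. That sign does not affect any Gram matrix. ∎

### Proof of Theorem 2

Since $n\ge2\Delta$, the class contains models with and without a break, so $\mathsf Q\ge1$. We strengthen the algorithm by replacing each query with the two cumulative sums at its endpoints. It then requests at most $2\mathsf Q$ sums $S_\tau$.

Divide time into blocks $(a,a+3\ell]$, where $\ell$ is odd. Say that a request *enters* a block if $a<\tau<a+3\ell$. Until it enters a given block, the algorithm sees only sums that are covered by Lemma 3.

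*(a)* Take $\ell\asymp\bar b$ with a large constant. Let $\mathbb P_0$ be the law of white noise. Let $\mathbb P_k$ be the law obtained by inserting the random loop $z^1$ of Lemma 4 in block $k$, as in Lemma 3. This is a mixture of admissible models with three breaks.

The sums in (4) depend on the loop only through $\mathcal M(z)$. Apply Lemma 3 under each law, conditioning on $(\mathcal S,\eta)$ under $\mathbb P_k$, and then apply Lemma 4. The joint laws of the sums that do not enter block $k$ differ by at most $1/12$ in total variation.

Consider the event that the algorithm never enters block $k$ and reports no break. It has $\mathbb P_k$-probability at most $1/3$, and hence $\mathbb P_0$-probability at most $5/12$. Under $\mathbb P_0$, the algorithm reports no break with probability at least $2/3$. It therefore enters block $k$ with $\mathbb P_0$-probability at least $1/4$.

Summing over the blocks gives $2\mathsf Q\ge\frac14\lfloor n/(3\ell)\rfloor$. Together with $\mathsf Q\ge1$, this proves (a).

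*(b)* Take $\ell\asymp\Delta+p$, large enough that the error in Lemma 3 is at most $1/12$. Fix $\mathcal S$ and $\eta$. Form $m'=\lfloor m/3\rfloor$ groups, each of $N=\lfloor n/(3\ell m')\rfloor$ consecutive blocks. Independently in each group, put a pattern in a uniformly chosen block, at the position used in Lemma 3. A correct output identifies all the chosen blocks.

Fix one group, and condition on the choices in the others. Let $k$ be the chosen block in this group. Apply Lemma 3 with $x$ equal to the series in which this group is white noise and is shortened by $\ell$. The law of $(x,z)$ does not depend on $k$.

Put $j=\lfloor\log_2N\rfloor-3$. Let $\mathcal E_k$ be the event that one of the following happens:

- the algorithm enters block $k$ within its first $j$ requests inside the group;
- it stops after at most $j$ such requests, and its output identifies block $k$.

This event is determined by the algorithm's randomness and the sums that do not enter block $k$.

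Now answer requests according to (4), with $x$, $z$ and the algorithm's randomness fixed. A request outside the group has an answer that does not depend on $k$. A request inside the group either enters block $k$ or receives one of two answers, according to the side on which that block lies. The first $j$ requests inside the group thus form a binary tree with at most $2^j-1$ internal nodes and $2^j$ leaves. Each internal node enters at most one block, and each leaf identifies at most one. So $\mathcal E_k$ holds for at most $2^{j+1}\le N/4$ values of $k$.

In the actual experiment, the average probability of $\mathcal E_k$ is therefore at most $1/4+1/12=1/3$. A correct execution with at most $j$ requests inside the group belongs to $\mathcal E_k$. Averaging over the choices in the other groups, more than $j$ requests fall inside this group with probability at least $1/3$. Summing over the groups gives
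$$2\mathsf Q\ge m'(\log_2N-3)/3 .$$
This proves (b), since $N\ge c\,n/\{m(\Delta+p)\}$ and that ratio is large by assumption. ∎

### Proof of Corollary 1

The extra term in $\bar b$ equals $\sqrt{\Delta b_2\rho/d_0}$. If $d$ is bounded or $d\ge p/2$, then $\rho/d_0$ is bounded, and this term is $O(b^\star)$. Otherwise $d_0=d$ and $\Delta\kappa^4\ge d^3\ge\rho^2/d$, so the term is at most $b_2$. In every case $\bar b\asymp b^\star$.

For the lower bound, combine $\mathsf Q\ge1$ with Theorem 2(a) and (b). Apply (b) with $\min\{m,\lfloor cn/(\Delta+p)\rfloor\}$ in place of $m$ whenever this number is at least three.

For the upper bound, take the smaller of the two counts in Theorem 1, use $m_0\le\min(m,n/\Delta)$, and stop the algorithm if it exceeds that budget. ∎

### Proof of Theorem 3

Take $\ell\asymp\Delta+p+p\Delta\kappa^2$ with a large constant, and let $x$ be white noise. In the middle third of a block $(a,a+3\ell]$, choose two adjacent intervals of length $\Delta$. Let $w_t=1$ on the first and $w_t=-1$ on the second. Define $y=x$, except that on these intervals and for $i\le d_0$,
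$$y_{t,p_1+i}=\sqrt{1-\mu^2}\,x_{t,p_1+i}+\mu w_t\widetilde x_{t,i}.$$
Here $\widetilde x_{t,i}=x_{t-1,i}$, apart from the first time of each interval, where it is a fresh standard normal variable. This model has three breaks and belongs to the enlarged class. Its noise variances lie in $[3/4,1]$, and the eigenvalues of $2\pi f_j$ lie in $[1-\mu,1+\mu]$.

Put $H_k=\sum_t(y_ty_{t-k}^\top-x_tx_{t-k}^\top)$. Then $S_\tau(y)=S_\tau(x)$ for $\tau\le a$, and $S_\tau(y)=S_\tau(x)+\mathcal T(H)$ for $\tau\ge a+3\ell$.

Each $y_t$ has covariance $I_p$. The lag-one covariances of the two intervals cancel, and all higher lag covariances vanish. Hence $\mathbb EH=0$.

The nonzero entries of $y-x$ have variance at most $2\mu^2$. Each $H_k$ has at most $2d_0p$ nonzero entries. Each of these is a sum of $O(\Delta)$ terms with second moment $O(\mu^2)$, and terms more than $q+1$ time steps apart are independent. Therefore
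$$\mathbb E\|H\|^2\le Cd_0p\Delta\mu^2=Cp\Delta\kappa^2 .$$
By Lemma 2, the sums that do not enter the block have a joint law within $1/12$ of their law under white noise. The counting argument in the proof of Theorem 2(a) now applies unchanged. ∎
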